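# Sharp Pointwise Majorization for Mixed-Tail Processes: Optimal Dependence on the Number of Metrics and the Tail Orders

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hu and Simchi-Levi (2026) bound an anchored process with increments
$$
\mathbb P\Big\{\|Z_t-Z_s\|>\sum_{j=1}^m u^{1/\alpha_j}d_j(s,t)\Big\}\le 2e^{-u}
$$
at all indices simultaneously, by a constant $C_{m,\boldsymbol\alpha}$ times a sum of pointwise Fernique–Talagrand functionals $\Phi_j(t)$ and confidence terms. They ask for the sharp dependence on $m$ and $\boldsymbol\alpha$. We answer this question while allowing a separate coefficient $a_j$ for each $\Phi_j$. The envelope is valid whenever
$$
\mathcal S(a):=\min_{h>0}\ e^{h}\sum_{j=1}^m\Big(\frac{2\alpha_j}{a_jh}\Big)^{\alpha_j}<1 .
$$
For $m\ge2$ it can fail with probability one whenever $\mathcal S(Ga)>1$. The factor $G$ depends only on the smallest order. It is less than $11$ when that order is at least one, and it tends to $1$ as that order grows. For one metric, we find the optimal coefficient exactly: for every order it is the root $\kappa=3.5911\ldots$ of $\kappa\log\kappa=\kappa+1$. The upper bounds use random chains on randomly shifted scales, and the lower bounds use trees labelled by error-correcting codes. We deduce explicit envelopes for diffusion empirical processes and Gaussian chaos.

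## 1 Introduction

A statistical procedure often evaluates a random process at an index selected from the data. Its analysis then needs a bound that holds at all indices on one event. Preferably, that bound is small wherever the index set is locally simple.

Majorizing measures (Fernique, 1975; Talagrand, 1987, 1990) provide the relevant notion of local complexity. For one metric, pointwise bounds follow from inequalities of Garsia–Rodemich–Rumsey type and from PAC-Bayesian chaining (Kwapień and Rosiński, 2004; Bednorz, 2006; Audibert and Bousquet, 2007). Xu (2026) compares these routes and gives a Gaussian envelope. Many concentration inequalities involve several metrics, however, and have the form
$$
\mathbb P\{\|Z_t-Z_s\|>D_u(s,t)\}\le2e^{-u},\qquad D_u:=\sum_{j=1}^m u^{1/\alpha_j}d_j,\qquad u\ge0. \tag{1.1}
$$
Dirksen (2015) bounds the supremum in the Bernstein case of two metrics.

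The closest work to ours is Hu and Simchi-Levi (2026). Suppose that $Z_{t_0}=0$. Fix priors $\mu_j$, write $B_j(t,r)$ for closed $d_j$-balls, and set
$$
v_j(t):=d_j(t,t_0),\qquad \Phi_j(t):=\int_0^{4v_j(t)}\Big(\log\frac1{\mu_j(B_j(t,r))}\Big)^{1/\alpha_j}dr .
$$
Their Theorem 3.1 states that, with probability at least $1-\delta$,
$$
\|Z_t\|\le C_{m,\boldsymbol\alpha}\sum_{j=1}^m\Big[\Phi_j(t)+v_j(t)\Big(\log\frac e\delta\Big)^{1/\alpha_j}\Big]\quad\text{for all }t\in T. \tag{1.2}
$$
The constant produced by their proof is at least $\alpha_{\max}(2m)^{1/\alpha_{\min}}$, and it exceeds $2\cdot10^4$ for the orders $(1,2)$. They leave its sharp dependence on $m$ and $\boldsymbol\alpha$ as an open question.

We show that this dependence is governed by the function
$$
\mathcal S(a):=\min_{h>0}\ e^{h}\sum_{j=1}^m\Big(\frac{2\alpha_j}{a_jh}\Big)^{\alpha_j},\qquad a\in(0,\infty)^m. \tag{1.3}
$$
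Our main result is an envelope with a separate coefficient for each regime, valid when $\mathcal S(a)<1$, together with a converse. Let $\Lambda$ solve $\mathcal S(\Lambda,\dots,\Lambda)=1$. For $m\ge2$ and orders at least one, the best constant in (1.2) then satisfies
$$
\Lambda/11\le C^*_{m,\boldsymbol\alpha}\le5\Lambda .
$$
For arbitrary positive orders, the same comparison holds with factors depending only on $\alpha_{\min}$.

The formula reflects two effects. First, the regimes compete for the entropy available at each deviation level. For equal orders this gives $\Lambda=2e\,m^{1/\alpha}$. Second, all regimes must use the same spacing between successive levels of a chain. This has a cost even for two metrics: for a fixed $\alpha_1\ge1/2$, the best constant is asymptotic to $2R/\log R$ as $R=\alpha_2/\alpha_1\to\infty$.

Our proofs draw on several earlier ideas. Chaining through balls of prescribed mass, and composing the associated averaging kernels, come from Talagrand (2001) and Bednorz (2006). From Hu and Simchi-Levi we take the atom at the anchor, the use of cost-minimizing representatives, and the passage from finite to separable index sets. Our representatives minimize the whole remaining cost of the chain, which removes the need for nested partitions. Randomly shifted geometric scales are standard in approximation algorithms, where they produce the same numbers $\kappa$ (Goemans and Kleinberg, 1998) and $2e$ (Charikar et al., 2004; Chrobak et al., 2008). Test processes built around a random index occur in necessity proofs for majorizing measures (Talagrand, 1990; Kwapień and Rosiński, 2004). We combine them with a weighted version of the greedy code of Gilbert (1952). To our knowledge, the criterion (1.3), its converse, and the optimality of $\kappa$ for majorizing measures are new.

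**Paper Structure.** Section 2 gives the setup and settles the case of one metric. Section 3 contains the main results. Section 4 gives two applications, and Section 5 describes what remains open. The tools and proofs are in the appendices.

## 2 Sharp Pointwise Majorization for Single-Metric Processes

In this section, we fix the setting for general $m$ and then treat $m=1$.

Let $T$ be a standard Borel space with jointly measurable, finite pseudo-metrics $d_1,\dots,d_m$, and assume that $T$ is separable under their sum. Let $Z$ be a jointly measurable process with values in a separable Banach space. We assume that, almost surely, $Z_{t_0}=0$ and the paths are continuous for $\sum_jd_j$. If (1.1) holds for all $s,t$, we call $Z$ a *process of orders* $\boldsymbol\alpha$. These are the hypotheses of (1.2). We write $p_j:=1/\alpha_j$.

Our upper bounds use the functional
$$
\Psi_j(t):=\int_0^{v_j(t)}\Big(\log\Big(1+\frac1{\mu_j(B_j(t,r))}\Big)\Big)^{p_j}dr .
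$$
They can be converted to bounds in terms of $\Phi_j$ because, for every $\varepsilon>0$,
$$
\Psi_j\le2^{(p_j/2-1)_+}(\Phi_j+v_j),\qquad \Psi_j\le(1+\varepsilon)\Phi_j+c(\varepsilon,\alpha_j)\,v_j; \tag{2.1}
$$
see Lemma A.2. Our lower bounds use $\overline\Phi_j$, the integral of the same integrand as $\Psi_j$ over $[0,4v_j(t)]$. It dominates both $\Phi_j$ and $\Psi_j$.

**Definition 2.1.** Fix $\boldsymbol\alpha$. A vector $a\in(0,\infty)^m$ is *feasible* if there is $b<\infty$ such that, for all processes of orders $\boldsymbol\alpha$, all priors and all $\delta\in(0,1)$,
$$
\mathbb P\Big\{\|Z_t\|\le\sum_j\big[a_j\Phi_j(t)+b\,v_j(t)(\log(e/\delta))^{p_j}\big]\text{ for all }t\Big\}\ge1-\delta .
$$
The vector *fails surely* if, for every $b<\infty$, there are priors and a symmetric real process of orders $\boldsymbol\alpha$ on a finite set such that
$$
\mathbb P\Big\{|Z_t|>\sum_j\big[a_j\overline\Phi_j(t)+b\,v_j(t)\big]\text{ for some }t\Big\}=1 .
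$$

A vector that fails surely is not feasible. We now take $m=1$, drop the index $j$, and define
$$
\kappa:=\min_{y>0}\frac{1+e^y}{y}=3.5911\ldots
$$
The minimum is attained at $y=\log\kappa\in(1,2)$, and $\kappa\log\kappa=\kappa+1$.

**Theorem 2.2 (Optimal coefficient for one metric).** *Let $m=1$ and $\alpha>0$.*

*(i) Let $Z$ be a process of order $\alpha$, let $\sigma,\delta\in(0,1)$, and let $\varepsilon\in(0,1]$. With probability at least $1-\delta$, for all $t\in T$,*
$$
\|Z_t\|\le\frac{(1+\varepsilon)\kappa}{\sigma^{1/\alpha}}\,\Psi(t)+v(t)\Big(\frac1{1-\sigma}\log\frac{2(1+1/\varepsilon)(1+1/\alpha)}{\delta}\Big)^{1/\alpha}.
$$
*In particular, every $a>\kappa$ is feasible.*

*(ii) Every $a<\kappa$ fails surely. The examples also satisfy the stronger condition $\mathbb E\exp\big((|Z_s-Z_t|/d(s,t))^\alpha\big)\le2$ for $s\ne t$.*

Thus the threshold is the same for all orders, and the same under tail and Orlicz assumptions. For comparison, the pointwise coefficient in Theorem 1.2 of Bednorz (2006), which covers general Young functions, exceeds $10$ in the exponential case. The proof of Theorem 2.2 is in Appendix B.

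## 3 Sharp Pointwise Majorization for Finite-Metric Mixed-Tail Processes

In this section, we state the general envelope and its converse, and then evaluate the best constant in (1.2).

**Theorem 3.1 (Envelope with regime-specific coefficients).** *Let $Z$ be a process of orders $\boldsymbol\alpha\in(0,\infty)^m$. Suppose that $a\in(0,\infty)^m$, $h>0$ and $\sigma\in(0,1)$ satisfy*
$$
e^h\sum_{j=1}^m\Big(\frac{2\alpha_j}{a_jh}\Big)^{\alpha_j}\le\sigma. \tag{3.1}
$$
*Let $\varepsilon\in(0,1]$ and $\delta\in(0,1)$. With probability at least $1-\delta$, for all $t\in T$,*
$$
\|Z_t\|\le\sum_{j=1}^m\Big[(1+\varepsilon)a_j\Psi_j(t)+v_j(t)\Big(\frac1{1-\sigma}\log\frac{2(1+1/\varepsilon)(1+1/h)}\delta\Big)^{1/\alpha_j}\Big]. \tag{3.2}
$$
*In particular, $a$ is feasible whenever $\mathcal S(a)<1$.*

To apply the theorem, one may choose any positive weights with $\sum_jw_j\le\sigma$ and take
$$
a_j=\frac{2\alpha_j}{h}\Big(\frac{e^h}{w_j}\Big)^{1/\alpha_j}. \tag{3.3}
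$$
Here $w_j$ is the share of entropy given to regime $j$, and $e^h$ is the ratio of successive deviation levels.

The confidence term in (3.2) carries no factor depending on $m$. For small $\sigma$, its leading behavior as $\delta\to0$ is arbitrarily close to what (1.1) gives at one fixed index.

The converse is expressed through
$$
G(x):=\begin{cases}(1+1/x)\,\big(e\,x(1+x)\big)^{1/x},&x\ge1,\\ (1+1/x)\,e^{1+2/\sqrt x},&0<x<1.\end{cases}
$$
On $[1,\infty)$, this function decreases from $4e<11$ to $1$.

**Theorem 3.2 (Converse).** *Let $m\ge2$, $\boldsymbol\alpha\in(0,\infty)^m$, $\gamma>0$ and $\rho\in(0,1)$. Define*
$$
g_j:=\frac1{1-\rho}\Big[\frac{e^\gamma}{\rho}\Big(1+\frac{\alpha_j-\alpha_{\min}}\gamma\Big)\Big]^{1/\alpha_j}.
$$
*If $\mathcal S(g_1a_1,\dots,g_ma_m)>1$, then $a$ fails surely. In particular, $a$ fails surely if $\mathcal S(G(\alpha_{\min})\,a)>1$.*

The two theorems determine the entire set of feasible vectors up to the factor $G(\alpha_{\min})$, uniformly in $m$ and the other orders. The description becomes exact as $\alpha_{\min}\to\infty$.

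Let $C^*$ be the infimum of the constants for which (1.2) holds for all processes of orders $\boldsymbol\alpha$, all priors and all $\delta$. Let $\Lambda$ be the unique solution of $\mathcal S(\Lambda,\dots,\Lambda)=1$.

**Corollary 3.3 (The best common constant).** *Let $m\ge2$.*

*(i) If $\alpha_{\min}\ge1$, then $\Lambda/11\le C^*\le5\Lambda$.*

*(ii) For all orders, $\Lambda/G(\alpha_{\min})\le C^*\le3\cdot8^{1/\alpha_{\min}}\Lambda$.*

*(iii) If $\alpha_{\min}\ge1/2$ and $\varepsilon\in(0,1]$, then*
$$
C^*\le(1+\varepsilon)^3\Lambda+\big[(1+1/\varepsilon)\log(6+6/\varepsilon)\big]^2 .
$$
*Consequently, $C^*/\Lambda\to1$ whenever $\alpha_{\min}\to\infty$ and $\Lambda\to\infty$.*

The next statement separates the two effects described in the introduction.

**Corollary 3.4.** *Let $m\ge2$ and $R:=\alpha_{\max}/\alpha_{\min}$.*

*(i) If all orders equal $\alpha$, then $\Lambda=2e\,m^{1/\alpha}$.*

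*(ii) If $\boldsymbol\alpha=(1,2,\dots,2)$, then $\Lambda\sim2e\sqrt m$ as $m\to\infty$.*

*(iii) In general, $\dfrac{2R}{\log(eR)}\le\Lambda\le2e\,m^{1/\alpha_{\min}}\dfrac{R}{\log(eR)}$.*

*(iv) If $m=2$, $\alpha_1\ge1/2$ is fixed and $\alpha_2\to\infty$, then $C^*\sim2R/\log R$.*

Thus the power of $m$ obtained by Hu and Simchi-Levi is correct for equal orders. It can be too large otherwise: in case (ii) their constant has order $m$, while the best one has order $\sqrt m$. The proofs are in Appendix C.

## 4 Explicit Envelopes for Ergodic Diffusions and Gaussian Chaos

In this section, we specialize Theorem 3.1 to two families of orders. We start with Bernstein increments.

**Corollary 4.1.** *For a process of orders $(1,2)$, with probability at least $1-\delta$, for all $t$,*
$$
\|Z_t\|\le25\,\Psi_1(t)+18\,\Psi_2(t)+2v_1(t)\log\frac{20}\delta+v_2(t)\sqrt{2\log\frac{20}\delta}.
$$
*Moreover, the vector $(9.34,\,9.34)$ is feasible.*

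One such process is $f\mapsto\tau^{-1/2}\int_0^\tau(f(X_s)-\pi(f))\,ds$, where $X$ is a stationary scalar diffusion with invariant law $\pi$. Under their Assumptions 4.1 and 4.2, Hu and Simchi-Levi (2026, Proposition 4.3) show that it has orders $(1,2)$ for
$$
d_1(f,g)=C_P\tau^{-1/2}\|f-g-\pi(f-g)\|_\infty,\qquad d_2(f,g)=\sqrt2\,\mathcal V_\pi(f-g).
$$
Here $C_P$ is their Poincaré constant and $\mathcal V_\pi^2$ is the long-run variance.

Next, let $Z_t=\langle A_t,g^{(1)}\otimes\dots\otimes g^{(q)}\rangle$, where the $g^{(i)}$ are independent standard Gaussian vectors, $t\mapsto A_t$ is a Borel family of tensors, and $A_{t_0}=0$. By the moment bounds of Latała (2006), this process has one regime for each partition $\mathcal P$ of $\{1,\dots,q\}$ (Hu and Simchi-Levi, 2026, Proposition 5.2). The order is $2/|\mathcal P|$ and the metric is $K_q\|A_s-A_t\|_{\mathcal P}$, where $\|\cdot\|_{\mathcal P}$ is Latała's partition norm and $K_q$ depends only on $q$. Let $N_k$ be the number of partitions with $k$ blocks.

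**Corollary 4.2.** *With probability at least $1-\delta$, for all $t$,*
$$
|Z_t|\le\sum_{k=1}^q\sum_{|\mathcal P|=k}\Big[\frac8k\big(2e\,k(k+1)N_k\big)^{k/2}\,\Psi_{\mathcal P}(t)+v_{\mathcal P}(t)\Big(2\log\frac8\delta\Big)^{k/2}\Big].
$$

For these metrics, the coefficient of the Frobenius term is below $27$ for every $q$. The proof of (1.2) gives every term a coefficient of at least $(2\sum_kN_k)^{q/2}$. Both corollaries are proved in Appendix D.

## 5 Discussion

We have determined how the mixed-tail envelope depends on the number of metrics and on their orders, up to a factor that depends only on the smallest order. That factor is universal for orders at least one. For one metric, the threshold for the complexity coefficient is exact.

Three questions remain. We do not know the exact boundary of the feasible set for fixed orders and $m\ge2$. The gap between Theorems 3.1 and 3.2 is not uniform as $\alpha_{\min}\to0$, where our bound on it is $\exp(O(\alpha_{\min}^{-1/2}))$. Finally, our lower bounds concern the worst process satisfying (1.1). Gaussian or chaos structure may permit smaller coefficients.

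## Appendix A. Mathematical Tools

The first lemma isolates the limiting argument of Hu and Simchi-Levi (2026).

**Lemma A.1.** *Let $M:T\to[0,\infty]$. Suppose that, for every finite $K\subseteq T$, with probability at least $1-\delta$ we have $\|Z_t\|\le M(t)$ on $K$. Then the same holds for $K=T$.*

*Proof.* For each rational $q>0$, choose a countable dense subset of $\{M\le q\}$. By continuity of probability, with probability at least $1-\delta$ the bound holds on the union of these subsets. On that event, path continuity gives $\|Z_t\|\le q$ whenever $M(t)\le q$. Let $q\downarrow M(t)$. ∎

For $y>0$, define the mass radius
$$
r_j(t,y):=\inf\Big\{r\in[0,v_j(t)]:\log\Big(1+\frac1{\mu_j(B_j(t,r))}\Big)\le y\Big\},
$$
with value $v_j(t)$ if the set is empty. It is nonincreasing in $y$. Also let
$$
\pi_{j,y}:=e^{-y}\delta_{t_0}+(1-e^{-y})\mu_j .
$$

**Lemma A.2.** *The inequalities (2.1) hold. Moreover, for $y,w>0$,*
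$$
\pi_{j,y}\big(B_j(t,r_j(t,y))\big)\ge e^{-y},\qquad \int_0^\infty r_j(t,wx)\,p_jx^{p_j-1}dx=w^{-p_j}\Psi_j(t).
$$

*Proof.* For $x\ge0$ we have $\log(1+e^x)\le x+e^{-x}\le\sqrt{x^2+1}$, where the last step is equivalent to $x\le\sinh x$. Since $(x^2+1)^{p/2}\le2^{(p/2-1)_+}(x^p+1)$, the first part of (2.1) follows. The second follows from $\log(1+e^x)\le x+\log2$.

If $r_j(t,y)=v_j(t)$, the ball contains $t_0$. Otherwise, right-continuity of the mass of closed balls shows that its $\mu_j$-mass is at least $1/(e^y-1)$. In both cases its $\pi_{j,y}$-mass is at least $e^{-y}$.

Finally, $r_j(t,y)$ is the length of the set of $r\in[0,v_j(t))$ at which the logarithm in its definition exceeds $y$. Tonelli's theorem gives the integral identity. ∎

The next lemma replaces the usual union bound over a net.

**Lemma A.3 (Random chains).** *Let $K\subseteq T$ be finite, $\sigma\in(0,1)$, $N\ge1$ and $U_0,\dots,U_N>0$. For $0\le n<N$, let $P_n$ be a Markov kernel on $T$ and $q_n$ a probability measure such that*
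$$
P_n(x,\cdot)\le e^{\sigma U_n}q_n\quad\text{for all }x.
$$
*For $t\in K$, set $X_N=t$, draw $X_n\sim P_n(X_{n+1},\cdot)$ for $n=N-1,\dots,0$, and set $X_{-1}=t_0$. For a fixed realization of $Z$, call the trajectory good if*
$$
\|Z_{X_n}-Z_{X_{n-1}}\|\le D_{U_n}(X_n,X_{n-1})\quad\text{for }0\le n\le N .
$$
*Outside an event of probability at most $2\sum_{n<N}e^{-(1-\sigma)U_n}+2|K|e^{-U_N}$, the trajectory from every $t\in K$ is good with positive probability.*

*Proof.* Put $P_{-1}(x,\cdot)=\delta_{t_0}$ and
$$
\beta_n(x):=P_{n-1}\big(x,\{x':\|Z_x-Z_{x'}\|>D_{U_n}(x,x')\}\big).
$$
By (1.1) and Tonelli's theorem, $\mathbb E\beta_n(x)\le2e^{-U_n}$. For $n<N$, the law of $X_n$ is at most $e^{\sigma U_n}q_n$, whatever the starting point. Hence, for every $t\in K$, the probability that the trajectory is not good is at most
$$
Y:=\sum_{n<N}e^{\sigma U_n}\int\beta_n\,dq_n+\sum_{s\in K}\beta_N(s).
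$$
The conclusion holds on $\{Y<1\}$, and $\mathbb P\{Y\ge1\}\le\mathbb EY$. ∎

For $U,h>0$ and $\theta\in(0,1)$, define the shifted levels
$$
U_0:=U,\qquad U_n:=Ue^{(n-1+\theta)h}\quad(n\ge1). \tag{A.1}
$$
For every nonnegative Borel function $F$, a change of variables gives
$$
\int_0^1\sum_{n\ge1}F(U_n)\,d\theta=\frac1h\int_U^\infty F(x)\frac{dx}x. \tag{A.2}
$$

**Lemma A.4 (Averaging over the shift).**

*(a) Let $\sigma,\delta\in(0,1)$ and $\varepsilon\in(0,1]$, and assume that*
$$
(1-\sigma)U\ge\log\frac{2(1+1/\varepsilon)(1+1/h)}\delta.
$$
*Let $K$ be finite, and let $c_\theta(t)\in[0,\infty]$ be Borel in $\theta$. Suppose that, for each $\theta$,*
$$
\mathbb P\{\exists t\in K:\|Z_t\|>D_U(t,t_0)+c_\theta(t)\}\le2\sum_{n\ge0}e^{-(1-\sigma)U_n}. \tag{A.3}
$$
*Then, with probability at least $1-\delta$,*
$$
\|Z_t\|\le D_U(t,t_0)+(1+\varepsilon)\int_0^1c_\theta(t)\,d\theta\quad\text{for all }t\in K.
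$$

*(b) Let $f\ge0$ be bounded and nonincreasing, let $p>0$, and put $I:=\int_0^\infty f(x)px^{p-1}dx$. Then*
$$
\int_0^1\sum_{n\ge0}U_{n+1}^pf(U_n)\,d\theta\le\frac{e^{ph}}{ph}I .
$$
*If $ph\le2$, then also*
$$
\int_0^1\sum_{n\ge0}(U_n^p+U_{n+1}^p)f(U_n)\,d\theta\le\frac{1+e^{ph}}{ph}I .
$$

*Proof.* (a) Put $u=(1-\sigma)U\ge1$. Let $Y$ be the Lebesgue measure of the set of $\theta$ for which the event in (A.3) occurs. By (A.2),
$$
\mathbb EY\le2\Big(1+\frac1{hu}\Big)e^{-u}\le\frac{\varepsilon}{1+\varepsilon}\,\delta .
$$
So, with probability at least $1-\delta$, the remaining shifts have measure at least $1/(1+\varepsilon)$. Average the inequality $\|Z_t\|\le D_U(t,t_0)+c_\theta(t)$ over those shifts.

(b) Let $I_0=U^pf(U)$ and $I_1=\int_U^\infty f(x)px^{p-1}dx$, so that $I_0+I_1\le I$. We have $\int_0^1U_1^p\,d\theta=U^p(e^{ph}-1)/(ph)$. By (A.2), the two left-hand sides therefore equal
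$$
\frac{(e^{ph}-1)I_0+e^{ph}I_1}{ph}\qquad\text{and}\qquad\frac{(ph+e^{ph}-1)I_0+(1+e^{ph})I_1}{ph}.
$$
Both bounds follow. ∎

The last two lemmas serve the lower bounds. In a rooted tree, $|x|$ denotes depth and $x\wedge y$ the deepest common ancestor. Two vertices are *comparable* if one is an ancestor of the other.

**Lemma A.5.** *Let $r_0\ge\dots\ge r_{N-1}>r_N=0$. On a rooted tree of depth $N$, the formulas $d(x,x)=0$ and*
$$
d(x,y)=r_{|x|}+r_{|y|}+2r_{|x\wedge y|}\mathbf 1\{x,y\text{ incomparable}\}\qquad(x\ne y)
$$
*define a metric.*

*Proof.* Symmetry and positivity are clear. We check $d(x,z)\le d(x,y)+d(y,z)$ for distinct $x,y,z$. This is immediate if $x,z$ are comparable. Otherwise let $k=|x\wedge z|$. One of $|x\wedge y|$ and $|y\wedge z|$ is at most $k$, say the first.

If $x,y$ are incomparable, the last term of $d(x,y)$ is at least $2r_k$. If they are comparable, then $|x|>k$ forces $y=x\wedge y$, so $2r_{|y|}\ge2r_k$. Either way, $d(x,y)+d(y,z)\ge r_{|x|}+r_{|z|}+2r_k$. ∎

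**Lemma A.6 (Weighted Gilbert code).** *Let $\zeta_1,\dots,\zeta_m>0$, let $I\ge1$ be an integer, and put $A_j=\lceil(2^mI)^{\zeta_j}\rceil$. There are maps $\varphi_j:\{1,\dots,I\}\to\{1,\dots,A_j\}$ such that*
$$
\sum_{j:\ \varphi_j(i)=\varphi_j(i')}\zeta_j<1\quad\text{whenever }i\ne i'.
$$

*Proof.* Choose the words $(\varphi_j(i))_j$ one at a time. If $\sum_{j\in J}\zeta_j\ge1$, a uniform random word agrees with a given word on $J$ with probability at most $1/(2^mI)$. There are at most $2^m$ sets $J$ and fewer than $I$ earlier words, so a valid next word exists. ∎

## Appendix B. Proofs in Section 2

**Proof of Theorem 2.2(i).** Take $h=\alpha\log\kappa\ge\alpha$ and
$$
U=\frac1{1-\sigma}\log\frac{2(1+1/\varepsilon)(1+1/\alpha)}\delta .
$$
Fix a nonempty finite ordered set $K\subseteq T$, a shift $\theta$, and $N\ge1$. With the levels (A.1), write
$$
r_n(s)=r(s,\sigma U_n),\qquad Q_n(s)=B(s,r_n(s)),\qquad \pi_n=\pi_{\sigma U_n}.
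$$
Set $r_{-1}=v$, $W_{-1}=0$, and
$$
W_n(s):=\sum_{i=0}^nU_i^p\big(r_i(s)+r_{i-1}(s)\big).
$$

For $n<N$ and $x\in T$, let $y_n(x)$ be the first minimizer of $W_n$ on $\{s\in K:x\in Q_n(s)\}$. Put $y_N(x)=x$ for $x\in K$. Wherever these maps are undefined, assign the first point of $K$. Each map is constant on the cells of a finite measurable partition, so it is measurable. Define
$$
P_n(x,\cdot):=\pi_n\big(\cdot\mid Q_n(y_{n+1}(x))\big),\qquad q_n:=\pi_n .
$$
By Lemma A.2, these kernels satisfy the hypothesis of Lemma A.3.

Consider the trajectory from $t\in K$, and put $s_n=y_n(X_n)$, so that $s_N=t$. Almost surely, $X_n\in Q_n(s_{n+1})$ for $0\le n<N$. Thus $s_{n+1}$ is a competitor in the minimization defining $s_n$, and
$$
X_n\in Q_n(s_n),\qquad W_n(s_n)\le W_n(s_{n+1}).
$$
The inclusion also holds for $n=N$. The triangle inequality through $s_n$ now gives, for $0\le n\le N$,
$$
U_n^p\,d(X_n,X_{n-1})\le W_n(s_n)-W_{n-1}(s_n)\le W_n(s_n)-W_{n-1}(s_{n-1}),
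$$
where the subtracted terms are zero for $n=0$. Summing along a good trajectory yields
$$
\|Z_t\|\le W_N(t)\le U^pv(t)+c_\theta(t),\qquad c_\theta(t):=\sum_{n\ge0}(U_n^p+U_{n+1}^p)\,r(t,\sigma U_n).
$$

The last bound does not depend on $N$. Letting $N\to\infty$ in Lemma A.3 proves (A.3). Since $ph=\log\kappa<2$, Lemmas A.4(b) and A.2 give
$$
\int_0^1c_\theta(t)\,d\theta\le\kappa\,\sigma^{-p}\Psi(t).
$$
Lemmas A.4(a) and A.1 prove the envelope. For $a>\kappa$, feasibility follows from (2.1) on taking $\varepsilon$ small and $\sigma$ close to one. ∎

**Proof of Theorem 2.2(ii).** Fix $a<\kappa$ and $b<\infty$, and choose $\eta>0$ with $a(1+\eta)^p<\kappa$. Put $L_0=0$ and $L_k=(k+k_0)\log2$ for $k\ge1$, where the integer $k_0\ge0$ is so large that
$$
2\sum_{k\ge1}e^{-\eta L_k/(1+\eta)}\le1. \tag{B.1}
$$

*The space.* Let $T$ be the vertex set of a tree of depth $N\ge3$. Its root $t_0$ has $2^{k_0+1}$ children, and every other internal vertex has two. There are thus $e^{L_k}$ vertices at depth $k$. Use the metric of Lemma A.5 with
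$$
r_k=L_k^{-p}\quad(1\le k<N),\qquad r_0=2r_1,\qquad r_N=0.
$$
Define $F(0)=0$ and $F(k)=\kappa p\log(L_k/L_1)$ for $k\ge1$. Then
$$
F(l)-F(k)\le r_k(L_k^p+L_l^p)\qquad(0\le k<l\le N). \tag{B.2}
$$
For $k\ge1$, this is $\kappa y\le1+e^y$ at $y=p\log(L_l/L_k)$. For $k=0$, it follows from $F(l)\le1+(L_l/L_1)^p\le r_0L_l^p$.

*The process.* Let $\tau$ be a uniform leaf, put $k(x)=|x\wedge\tau|$, and set
$$
Y_x:=F(k(x))+r_{|x|}L_{k(x)}^p .
$$
Then $Y_{t_0}=0$. Let $x\ne y$ with $k:=k(x)\le l:=k(y)$. We claim that
$$
|Y_x-Y_y|\le d(x,y)L_l^p. \tag{B.3}
$$
We always have $Y_x-Y_y\le r_{|x|}L_l^p$. If $k=l$, then also $Y_y-Y_x\le r_{|y|}L_l^p$. If $k<l$, then $|x\wedge y|=k$, and (B.2) gives
$$
Y_y-Y_x\le r_k(L_k^p+L_l^p)+r_{|y|}L_l^p-r_{|x|}L_k^p .
$$
When $|x|=k$, the right side equals $(r_{|x|}+r_{|y|})L_l^p$. When $|x|>k$, the vertices are incomparable and the right side is at most $(2r_k+r_{|y|})L_l^p$. This proves (B.3).

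Let $Z=\xi(1+\eta)^{-p}Y$, where $\xi$ is an independent uniform sign. We have $\mathbb P\{k(x)\ge n\}\le e^{-L_n}$. Therefore (B.3) and (B.1) give
$$
\mathbb E\exp\Big(\frac{|Z_x-Z_y|^\alpha}{d(x,y)^\alpha}\Big)\le1+2\sum_{n\ge1}e^{-L_n}e^{L_n/(1+\eta)}\le2 .
$$
Markov's inequality yields (1.1).

*The prior.* Spread mass $1/(k(k+1))$ uniformly over depth $k$ for $1\le k\le N$, and put the rest at the root. A leaf $t$ is at distance $r_k$ from its ancestor of depth $k$, and $v(t)=r_0$. Let
$$
H_k:=\log\big(1+k(k+1)e^{L_k}\big)=L_k+O(\log(k+1)).
$$
Then
$$
\overline\Phi(t)\le4r_0H_1^p+\sum_{k=2}^{N-1}(r_{k-1}-r_k)H_k^p+r_{N-1}H_N^p .
$$
The first and last terms are bounded in $N$. The $k$th summand equals
$$
\big((L_k/L_{k-1})^p-1\big)(H_k/L_k)^p=p/k+O(k^{-2}\log k).
$$
Hence $a\overline\Phi(\tau)+b\,v(\tau)\le ap\log N+O(1)$, whereas
$$
|Z_\tau|=(1+\eta)^{-p}F(N)=(1+\eta)^{-p}\kappa p\log N+O(1).
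$$
The implied constants depend on neither $N$ nor $\tau$. For large $N$, the envelope is therefore violated at $\tau$ in every realization. ∎

## Appendix C. Proofs in Section 3

We first record some properties of $\mathcal S$. The expression in (1.3) tends to infinity as $h\to0$ or $h\to\infty$, so the minimum is attained. The function $\mathcal S$ decreases in each coordinate, and for $\lambda\ge1$,
$$
\lambda^{-\alpha_{\max}}\mathcal S(a)\le\mathcal S(\lambda a)\le\lambda^{-\alpha_{\min}}\mathcal S(a).
$$
Thus $\lambda\mapsto\mathcal S(\lambda a)$ is a continuous decreasing bijection of $(0,\infty)$.

Suppose that $\mathcal S(a)=1$ with minimizer $h$, and put $w_j=e^h(2\alpha_j/(a_jh))^{\alpha_j}$. Differentiating in $h$ gives
$$
\sum_jw_j=1,\qquad h=\sum_j\alpha_jw_j\ge\alpha_{\min}. \tag{C.1}
$$
Finally, $\min_he^h(\alpha/h)^\alpha=e^\alpha$, so $\Lambda\ge2e$.

**Proof of Theorem 3.1.** Put $w_j=e^h(2\alpha_j/(a_jh))^{\alpha_j}$. Then $\sum_jw_j\le\sigma$ and (3.3) holds. Let
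$$
U=\frac1{1-\sigma}\log\frac{2(1+1/\varepsilon)(1+1/h)}\delta.
$$
Fix a nonempty finite ordered set $K\subseteq T$, a shift $\theta$, and $N\ge1$, and use the levels (A.1).

*Step 1: boxes.* For $s\in K$, write $r_{j,n}(s)=r_j(s,w_jU_n)$ and define
$$
Q_n(s):=\prod_jB_j(s,r_{j,n}(s))\subseteq T^m,\qquad \pi_n:=\bigotimes_j\pi_{j,w_jU_n}.
$$
By Lemma A.2,
$$
\pi_n(Q_n(s))\ge e^{-\sigma U_n}. \tag{C.2}
$$

*Step 2: representatives.* Define the costs
$$
R_n(s):=\sum_jU_{n+1}^{p_j}r_{j,n}(s),\qquad V_n(s):=D_U(s,t_0)+2\sum_{i=0}^{n-1}R_i(s).
$$
For $x\in T^m$, let $y_n(x)$ be the first minimizer of $V_n+R_n$ on $\{s\in K:x\in Q_n(s)\}$. If that set is empty, take the first point of $K$. The map $y_n$ is measurable, because it depends only on which of finitely many boxes contain $x$.

Let $q_n$ be the image of $\pi_n$ under $y_n$. For $s\in K$, let $P_n(s,\cdot)$ be the image of $\pi_n(\cdot\mid Q_n(s))$ under $y_n$. For $s\notin K$, let $P_n(s,\cdot)=q_n$. By (C.2), $P_n(s,\cdot)\le e^{\sigma U_n}q_n$, so Lemma A.3 applies.

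*Step 3: the cost of a trajectory.* Suppose that $s\in K$ and $P_n(s,\{s'\})>0$. Then $s'=y_n(x)$ for some $x\in Q_n(s)$. Since $s$ is a competitor in the minimization,
$$
x\in Q_n(s'),\qquad V_n(s')+R_n(s')\le V_n(s)+R_n(s).
$$
The triangle inequality through the coordinate $x_j$ gives $d_j(s,s')\le r_{j,n}(s)+r_{j,n}(s')$. Therefore
$$
D_{U_{n+1}}(s,s')+V_n(s')\le R_n(s)+R_n(s')+V_n(s')\le2R_n(s)+V_n(s)=V_{n+1}(s).
$$
Starting from $V_0(X_0)=D_{U_0}(X_0,t_0)$, induction shows that almost every trajectory from $t\in K$ satisfies
$$
\sum_{n=0}^ND_{U_n}(X_n,X_{n-1})\le V_N(t).
$$
A good trajectory thus gives $\|Z_t\|\le D_U(t,t_0)+c_\theta(t)$, where $c_\theta(t):=2\sum_{n\ge0}R_n(t)$. Letting $N\to\infty$ in Lemma A.3 proves (A.3).

*Step 4: averaging.* By Lemma A.4(b), Lemma A.2 and (3.3),
$$
\int_0^1c_\theta(t)\,d\theta\le\sum_j\frac{2e^{p_jh}}{p_jh}\,w_j^{-p_j}\,\Psi_j(t)=\sum_ja_j\Psi_j(t).
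$$
Lemmas A.4(a) and A.1 now give (3.2).

If $\mathcal S(a)<1$, then $\mathcal S((1+\varepsilon)^{-2}a)<1$ for small $\varepsilon$. Applying (3.2) to this vector and using the second part of (2.1) shows that $a$ is feasible. ∎

**Proof of Theorem 3.2.** Fix $b<\infty$. We construct a space in which each metric sees only a share of the entropy, although any two indices are separated in most of the metrics.

*Step 1: weights.* Choose $\lambda>1$ with $\mathcal S(\lambda g_1a_1,\dots,\lambda g_ma_m)=1$, and let $h$ be the minimizer. Put
$$
w_j:=e^h\Big(\frac{2\alpha_j}{\lambda g_ja_jh}\Big)^{\alpha_j},\qquad \zeta_j:=\frac{w_j}\rho\Big(1+\frac{\alpha_j-\alpha_{\min}}\gamma\Big).
$$
Then (C.1) holds. Let $N\ge2$ be an integer and $M\ge1$; both will be chosen at the end. Define
$$
L_n:=Me^{\gamma n},\qquad r_{j,n}:=\frac{\alpha_jw_j}2\,(e^hL_n)^{-p_j}\quad(0\le n<N),\qquad r_{j,N}:=0 .
$$

*Step 2: the space.* Let $I_1=\lceil e^{L_1}\rceil$ and $I_n=\lceil e^{L_n-L_{n-1}}\rceil$ for $2\le n\le N$, and let
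$$
\mathcal W:=\prod_{n=1}^N\{1,\dots,I_n\}.
$$
For each $n$, Lemma A.6 with $I=I_n$ gives maps $\varphi_{j,n}$ into $\{1,\dots,A_{j,n}\}$, where $A_{j,n}=\lceil(2^mI_n)^{\zeta_j}\rceil$.

Let $\mathcal T_j$ be the tree of words of length at most $N$ whose $n$th letter lies in $\{0,1,\dots,A_{j,n}\}$. Equip it with the metric of Lemma A.5 for the radii $r_{j,n}$. The index set is the disjoint union
$$
T:=\{t_0\}\sqcup\mathcal W\sqcup\mathcal T_1\sqcup\dots\sqcup\mathcal T_m .
$$
Map $T_j:=\{t_0\}\cup\mathcal W\cup\mathcal T_j$ into $\mathcal T_j$ as follows. The anchor goes to the leaf $(0,\dots,0)$, a word $s\in\mathcal W$ goes to the leaf $(\varphi_{j,n}(s_n))_{n\le N}$, and $\mathcal T_j$ is fixed. On $T_j$, let $d_j$ be the pullback of the metric of $\mathcal T_j$.

For all other pairs of distinct points, set $d_j=\Delta$. We choose $\Delta$ larger than the diameter of every $\mathcal T_j$, and such that $\Delta\min_j(\log2)^{p_j}\ge\gamma N$. Each $d_j$ is then a pseudo-metric on $T$.

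*Step 3: separation.* Let $s\ne t$ in $\mathcal W$ have a longest common prefix of length $n$, and let
$$
J:=\{j:\varphi_{j,n+1}(s_{n+1})=\varphi_{j,n+1}(t_{n+1})\}.
$$
Then $\sum_{j\in J}\zeta_j<1$, and $d_j(s,t)=2r_{j,n}$ for $j\notin J$. The same statements hold for $s\in\mathcal W$ and $t=t_0$, with $n=0$ and $J=\varnothing$.

Take $k>n$ and put $y=\gamma(k-n)\ge\gamma$. Using $e^x\ge1+x$ and then (C.1), we get
$$
D_{L_k}(s,t)\ge\sum_{j\notin J}\alpha_jw_je^{(y-h)/\alpha_j}\ge\sum_{j\notin J}w_j(\alpha_j+y-h)=y-\sum_{j\in J}w_j(\alpha_j+y-h).
$$
Since $h\ge\alpha_{\min}$ and $y\ge\gamma$, each summand in the last sum is at most $y\rho\zeta_j$. Hence
$$
D_{L_k}(s,t)\ge(1-\rho)\gamma(k-n). \tag{C.3}
$$

*Step 4: the process.* Let $\tau$ be uniform on $\mathcal W$, and let $\xi$ be an independent uniform sign. For $s\in\mathcal W$, let $k(s)$ be the length of the longest common prefix of $s$ and $\tau$. Set $k(s)=0$ for $s\notin\mathcal W$, and define
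$$
Z_s:=\xi\,(1-\rho)\gamma\,k(s).
$$

To check (1.1), first let $s,t\in\mathcal W\cup\{t_0\}$. If $k(s)\ne k(t)$, the common prefix of $s$ and $t$ has length $\min(k(s),k(t))$. By (C.3),
$$
|Z_s-Z_t|\le D_{L_k}(s,t),\qquad k=\max(k(s),k(t)).
$$
So $|Z_s-Z_t|>D_u(s,t)$ requires $k\ge n_u$, where $n_u$ is the least $n\ge1$ with $L_n>u$. Since $\mathbb P\{k(s)\ge n\}\le e^{-L_n}$ for $n\ge1$, this has probability at most $2e^{-u}$.

Next let $s\in\mathcal T_i$ and $t\ne s$. Because $m\ge2$, there is $j\ne i$, and $d_j(s,t)=\Delta$. For $u\ge\log2$, this gives $D_u(s,t)\ge\gamma N\ge|Z_s-Z_t|$. For $u<\log2$, (1.1) is trivial.

Finally, $\sum_jd_j$ separates the points of the finite set $T$, so the paths are continuous. Thus $Z$ is a process of orders $\boldsymbol\alpha$.

*Step 5: the priors.* Let $\mu_j$ spread mass $1/N$ uniformly over depth $n$ of $\mathcal T_j$, for each $1\le n\le N$. That depth has $\prod_{i\le n}(A_{j,i}+1)$ vertices, and every $t\in\mathcal W$ is at $d_j$-distance $r_{j,n}$ from one of them. Therefore
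$$
\log\Big(1+\frac1{\mu_j(B_j(t,r))}\Big)\le\zeta_jL_n+c\qquad(r\ge r_{j,n}),
$$
where $c$ does not depend on $M$ or $t$. Since $v_j(t)=2r_{j,0}$,
$$
\overline\Phi_j(t)\le7r_{j,0}(\zeta_jL_1+c)^{p_j}+\sum_{n=1}^N(r_{j,n-1}-r_{j,n})(\zeta_jL_n+c)^{p_j}.
$$

Let $M\to\infty$ with $N$ fixed. Then $v_j(t)\to0$, and for $1\le n\le N$,
$$
r_{j,n-1}(\zeta_jL_n+c)^{p_j}\longrightarrow E_j:=\frac{\alpha_jw_j}2\big(\zeta_je^{\gamma-h}\big)^{p_j}=\frac{(1-\rho)\alpha_j^2w_j}{\lambda a_jh}.
$$
The last equality uses $\zeta_je^\gamma=w_j((1-\rho)g_j)^{\alpha_j}$ and the definition of $w_j$. For $n<N$, we have $r_{j,n-1}-r_{j,n}\le\gamma p_j\,r_{j,n-1}$. It follows that
$$
\limsup_{M\to\infty}\ \max_{t\in\mathcal W}\overline\Phi_j(t)\le E_j(\gamma p_jN+8).
$$
By (C.1), $\sum_ja_jp_jE_j=(1-\rho)/\lambda$. Thus
$$
\limsup_{M\to\infty}\ \max_{t\in\mathcal W}\sum_j\big[a_j\overline\Phi_j(t)+b\,v_j(t)\big]\le\frac{(1-\rho)\gamma N}\lambda+8\sum_ja_jE_j .
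$$
On the other hand, $|Z_\tau|=(1-\rho)\gamma N$ in every realization. Recall that $\lambda>1$ and that the $E_j$ do not depend on $N$. Taking first $N$ and then $M$ large shows that $a$ fails surely.

*Step 6: the factor $G$.* Take $\rho=1/(1+\alpha_{\min})$, so that $1/(1-\rho)=1+1/\alpha_{\min}$.

If $\alpha_{\min}\ge1$, take $\gamma=1$. Then
$$
g_j\le(1+1/\alpha_{\min})\big(e(1+\alpha_{\min})\alpha_j\big)^{1/\alpha_j}\le G(\alpha_{\min}),
$$
because $x\mapsto(cx)^{1/x}$ decreases where $cx\ge e$.

If $\alpha_{\min}<1$, take $\gamma=\sqrt{\alpha_{\min}}$. The bounds
$$
e^{\gamma/\alpha_j}\le e^{1/\gamma},\qquad(1+\alpha_j/\gamma)^{1/\alpha_j}\le e^{1/\gamma},\qquad\rho^{-1/\alpha_j}\le e
$$
again give $g_j\le G(\alpha_{\min})$. Monotonicity of $\mathcal S$ proves the last assertion. ∎

**Proof of Corollary 3.3.** If $C>C^*$, then $(C,\dots,C)$ is feasible. Theorem 3.2 forces $G(\alpha_{\min})C\ge\Lambda$, which gives the lower bounds.

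For the upper bounds, let $h_*\ge\alpha_{\min}$ be the minimizer for $(\Lambda,\dots,\Lambda)$. We combine Theorem 3.1 with the first part of (2.1), the bound $\log(e/\delta)\ge1$, and the inequality $\log(c/\delta)\le\log c\cdot\log(e/\delta)$ for $c\ge e$.

Take $h=h_*$, $a_j=(1+\varepsilon)^{p_j}\Lambda$ and $\sigma=1/(1+\varepsilon)$. If all $p_j\le2$, we obtain
$$
C^*\le\max_j\Big\{(1+\varepsilon)^{1+p_j}\Lambda+\Big[(1+1/\varepsilon)\log\big(2(1+1/\varepsilon)(1+1/h_*)\big)\Big]^{p_j}\Big\}.
$$
This proves the inequality in (iii), and the limit follows because $G(x)\to1$. If $\alpha_{\min}\ge1$, taking $\varepsilon=1$ gives $C^*\le4\Lambda+2\log8\le5\Lambda$, which is (i).

For (ii), take $h=\max(h_*,1)$, $a_j=(2e)^{p_j}\Lambda$ and $\varepsilon=1$. The left side of (3.1) is at most $e^{h-h_*}/(2e)\le1/2$. With $P=1/\alpha_{\min}$, we get
$$
C^*\le2(2\sqrt2\,e)^P\Lambda+(2\log8)^P\le3\cdot8^P\Lambda. \qquad∎
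$$

**Proof of Corollary 3.4.** Part (i) follows by minimizing at $h=\alpha$. In (ii), dropping the first regime gives $(m-1)(2e/\Lambda)^2\le1$. Testing $h=2$ gives $1\le e^2(1/\Lambda+4(m-1)/\Lambda^2)$. Together these give $\Lambda\sim2e\sqrt m$.

For the remaining parts, note that $\mathcal S(a)\le1$ holds exactly when there are $h>0$ and positive weights with $\sum_jw_j\le1$ such that
$$
a_j\ge2w_j^{-p_j}f(h/\alpha_j)\quad\text{for all }j,\qquad f(x):=e^x/x. \tag{C.4}
$$

(iii) Put $y=h/\alpha_{\min}$. Then (C.4) implies $\Lambda\ge2\max\{f(y),R/y\}$. If $y\ge\log(eR)$, then $f(y)\ge eR/\log(eR)$. Otherwise $R/y\ge R/\log(eR)$. This proves the lower bound.

For the upper bound, take $w_j=1/m$ and $y=\log(eR)\le R$. The convex function $f$ is at most $eR/y$ at both ends of $[y/R,y]$, and this interval contains every $h/\alpha_j$.

(iv) Take $w_1=w_2=1/2$ and $h=\alpha_1\log R-\log2$ in (C.4). This gives
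$$
\Lambda\le\frac{2\alpha_2}hR^{1/R}=(2+o(1))\frac R{\log R}.
$$
By Corollary 3.3(iii), the same asymptotic upper bound holds for $C^*$.

Conversely, fix $\rho\in(0,1)$ and $\gamma=1$ in Theorem 3.2. Then $g_1$ is constant and $g_2\to1/(1-\rho)$. That theorem and continuity give $\mathcal S(g_1C^*,g_2C^*)\le1$. By (C.4), there is $y>0$ with
$$
g_1C^*\ge2e^y/y,\qquad g_2C^*\ge2R/y .
$$
Since $C^*=O(R)$, the first inequality gives $y\le(1+o(1))\log R$. The second then gives $C^*\ge(2-o(1))(1-\rho)R/\log R$. Let $\rho\downarrow0$. ∎

## Appendix D. Proofs in Section 4

**Proof of Corollary 4.1.** For the orders $(1,2)$, the left side of (3.1) is
$$
e^h\Big(\frac2{a_1h}+\frac{16}{a_2^2h^2}\Big).
$$
At $h=1$ and $a=(20,14)$ it is below $1/2$. Apply Theorem 3.1 with $\sigma=1/2$ and $\varepsilon=1/4$. At $h=1.38$ and $a=(9.34,9.34)$ it is below $0.9997$, which proves feasibility. ∎

**Proof of Corollary 4.2.** Give each partition with $k$ blocks the weight $1/(2k(k+1)N_k)$. These weights sum to less than $1/2$. Apply Theorem 3.1 and (3.3) with $h=1$, $\sigma=1/2$ and $\varepsilon=1$. ∎
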